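# Thinning the DNA: How Many Boundary Value Problems Does Dirichlet-Neumann Averaging Need?

Claude

*Autonomous unpublished manuscript*

**MSC Codes:** 60G15, 60G60, 65C20, 05B15

**Abstract.** Dirichlet-Neumann averaging (DNA), due to Kutri and Scheichl, removes the boundary artefacts from SPDE-based sampling of Matérn fields on a $d$-dimensional cube, at the price of $2^d$ boundary value problems per realisation. We determine how far this number can be reduced among averages of independent solutions with constant weights and one boundary condition per face. There are two contributions.

First, we consider sampling without domain extension, for correlation lengths of at most a small multiple of $d^{-1/2}$. The least number of Dirichlet-Neumann problems that achieves a fixed maximal covariance error $\varepsilon\in(0,1)$ is asymptotic to $\frac{1-\varepsilon}{2\varepsilon}(3/2)^d$ as $d\to\infty$. If the boundary conditions are redrawn for each realisation and the pointwise error is averaged over the draw, the optimal base is $5/4$. Non-negative Robin coefficients do not lower the base $3/2$, provided that $\varepsilon<1/2$ and the correlation length is at most a small multiple of $1/d$.

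Second, we fix $d$ and extend the cube by a width $\delta$ that is small compared to the cube and large compared to the correlation length. The best error attainable with $2\le N<2^d$ solutions, Robin conditions included, then has the order of the Matérn covariance at distance $2\delta\sqrt m$. Here $m-1$ is the largest strength of a weighted orthogonal array with $N$ rows. In three dimensions, two solves give $m=2$, four give $m=3$, and seven give no better order than four.

---

A Gaussian random field (GRF) with Matérn covariance can be sampled by solving an elliptic stochastic partial differential equation (SPDE) [13]. This gives access to scalable finite element solvers, but it requires artificial boundary conditions, which distort the covariance. The usual remedy is to extend the domain. For Dirichlet, Neumann or periodic conditions on a cube extended by $\delta$ on each side, Khristenko et al. [8, Theorem 3.2] bound the error by a multiple of the Matérn covariance at distance $2\delta$. Tuned Robin conditions reduce the distortion further [7, 15].

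Kutri and Scheichl [9] proposed Dirichlet-Neumann averaging (DNA) as an alternative. Each pair of opposite faces receives either Dirichlet or Neumann conditions, and independent solutions for all $2^d$ choices are averaged. The reflections from the boundary cancel, as in Smith's construction for wave equations [16], and only a small periodisation error remains. The method has since been used in large-scale optimisation [2] and in Bayesian inference [10]. Its overhead is the factor $2^d$, and the closing remarks of [9] point to the benefit of averaging fewer fields. To our knowledge, the accuracy that can be reached on the cube with more than one but fewer than $2^d$ solves has not been studied.

Our first main result, Proposition 2.6, concerns sampling without extension, with correlation lengths of at most a small multiple of $d^{-1/2}$. For a fixed tolerance $\varepsilon\in(0,1)$ on the maximal covariance error, the number of Dirichlet-Neumann problems that is necessary and sufficient is

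$$
(1+o(1))\,\frac{1-\varepsilon}{2\varepsilon}\Big(\frac32\Big)^d,\qquad d\to\infty .
$$

Thus all but an exponentially small fraction of the DNA fields can be discarded, yet exponentially many must be kept. Proposition 2.8 shows that the base becomes $5/4$ for random boundary conditions, with the pointwise error measured in the mean. Proposition 2.11 shows that Robin conditions improve the deterministic count by at most a factor $e^{O(\sqrt d)}$, if $\varepsilon<1/2$ and the correlation length is at most a small multiple of $1/d$.

Our second main result, Proposition 2.13, applies in every fixed dimension $d\ge2$. For extensions that are thin relative to the cube but span many correlation lengths, it gives the exact order of the best error for each number of solves from $2$ to $2^d-1$. It thereby fills the range between [8] and [9]. The optimal order is attained by Dirichlet and Neumann conditions arranged in an orthogonal array.

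Several ideas come from other fields. Our construction starts from sensitivity sampling [11], which on its own would give $O(d\,\varepsilon^{-2}(3/2)^d)$ fields. The upper bound for random conditions uses the truncation argument for importance sampling from [5]. The bases $5/4$ and $3/2$ correspond to two capacities known from channel simulation [3, 6, 12], as explained in Remark 2.9. Orthogonal arrays go back to Rao [14].

All results concern the continuous problem, with independent summands, weights that are constant in space, and boundary conditions that are constant on each face. They do not bound the cost of other samplers.

Section 1 fixes the setting and expresses the covariances through heat kernels. Section 2 contains the results, first without and then with domain extension. Section 3 evaluates some of them in low dimensions.

## 1. Preliminaries

We write $[d]:=\{1,\dots,d\}$. The distance between two subsets of $[d]$ is the size of their symmetric difference. At most $(d+1)^R$ sets lie within distance $R\in\mathbb N$ of a given set. We also use the bound

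$$
\#\{B\subseteq[d]:|B|<d/10\}\le\sum_{B\subseteq[d]}9^{\,d/10-|B|}=9^{d/10}(10/9)^d\le1.39^d. \tag{1.1}
$$

The value of a constant $C$ may change from line to line.

### 1.1. Problem Setting

The smoothness $\nu>0$ is fixed throughout. For a correlation length $\ell>0$ and $\kappa:=\sqrt{2\nu}/\ell$, the Matérn covariance is $\varphi(z)=\rho(\|z\|_2)$, where

$$
\rho(r):=\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa r)^\nu K_\nu(\kappa r).
$$

The function $\rho$ decreases from $\rho(0)=1$, and for some $c_\nu>0$,

$$
\rho(r)=(c_\nu+o(1))\,(\kappa r)^{\nu-1/2}e^{-\kappa r}\qquad\text{as }\kappa r\to\infty. \tag{1.2}
$$

Given an extension $\delta\ge0$, we set $\alpha:=1+2\delta$. The computational domain is $D_\alpha:=(0,\alpha)^d$ and the domain of interest is $D:=[\delta,1+\delta]^d$. For $h=(h_j,h_j')_{j\in[d]}\in[0,\infty]^{2d}$, let $u^h$ solve

$$
(\kappa^2-\Delta)^\beta u=\sqrt{C_\nu}\,\kappa^\nu\,\mathcal W\quad\text{in }D_\alpha,\qquad
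\beta=\frac\nu2+\frac d4,\quad C_\nu=(4\pi)^{d/2}\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)}.
$$

Here $\mathcal W$ is white noise and the power is defined spectrally. The Laplacian carries the condition $\partial_nu+h_ju=0$ on $\{x_j=0\}$ and $\partial_nu+h_j'u=0$ on $\{x_j=\alpha\}$. The values $0$ and $\infty$ mean Neumann and Dirichlet conditions respectively.

For $B\subseteq[d]$, we write $u^B$ for the solution with Dirichlet conditions on both faces in the directions $j\in B$, and Neumann conditions elsewhere.

**Definition 1.1** *– Averaged Fields –*
A *Robin average* of size $N$ is a field $u=\sum_{k=1}^N\sqrt{w_k}\,u^{h_k}$ with weights $w_k\ge0$ and independent summands. A *Dirichlet-Neumann average* is the special case

$$
u_w=\sum_{B\subseteq[d]}\sqrt{w_B}\,u^B,
$$

and its size is the number of non-zero weights. If $u$ has covariance function $\mathcal C$, its *error* is

$$
\operatorname{err}(u):=\sup_{x,y\in D}|\mathcal C(x,y)-\varphi(x-y)|.
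$$

We also consider random weights $w$, independent of the fields $u^B$. In that case $\mathcal C_w$ is the covariance conditional on $w$, and $\operatorname{err}(u_w):=\sup_{x,y\in D}\mathbb E|\mathcal C_w(x,y)-\varphi(x-y)|$.

Weights are deterministic unless stated otherwise. The DNA field of [9] corresponds to $w_B=2^{-d}$ for all $B$.

### 1.2. Heat Kernels and Images

Let

$$
g_t(z):=e^{-z^2/(4t)},\qquad \mathrm d\mu(t):=\frac{\kappa^{2\nu}}{\Gamma(\nu)}\,t^{\nu-1}e^{-\kappa^2t}\,\mathrm dt .
$$

Then $\mu$ is a probability measure on $(0,\infty)$ and $\rho(r)=\int g_t(r)\,\mathrm d\mu(t)$. Let $p_t^{h,h'}$ denote $\sqrt{4\pi t}$ times the heat kernel of $(0,\alpha)$ with Robin coefficients $h,h'$. Writing $(\kappa^2-\Delta)^{-2\beta}$ as a Gamma integral of the heat semigroup shows that $u^h$ has covariance

$$
\mathcal C^h(x,y)=\int\prod_{j=1}^dp_t^{h_j,h_j'}(x_j,y_j)\,\mathrm d\mu(t). \tag{1.3}
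$$

By the maximum principle, $p_t^{h,h'}$ is non-negative and non-increasing in $h$ and $h'$. The method of images gives $p_t^{0,0}=a_t+c_t$ and $p_t^{\infty,\infty}=a_t-c_t$, where

$$
a_t(x,y):=\sum_{n\in\mathbb Z}g_t(x-y+2\alpha n),\qquad c_t(x,y):=\sum_{n\in\mathbb Z}g_t(x+y+2\alpha n).
$$

In particular, $0\le c_t\le a_t$. Distant images are controlled by

$$
\vartheta_t:=\sum_{n\ne0}g_t(\alpha n),\qquad
\sigma:=\sum_{\eta\in\mathbb Z^d\setminus\{0\}}\varphi(\alpha\eta)=\int\big((1+\vartheta_t)^d-1\big)\,\mathrm d\mu(t),
$$

since

$$
\sum_{n\ne0}g_t(z+2\alpha n)\le\vartheta_t\qquad\text{for }|z|\le\alpha. \tag{1.4}
$$

Averaging (1.3) over all $2^d$ fields $u^B$ recovers the DNA covariance of [9],

$$
\varphi^{(\pi)}_{2\alpha}(x-y)=\int\prod_{j=1}^da_t(x_j,y_j)\,\mathrm d\mu(t).
$$

By (1.4), it satisfies $0\le\varphi^{(\pi)}_{2\alpha}(x-y)-\varphi(x-y)\le\sigma$. Lemma A.1 shows that, as $d\to\infty$,

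$$
\sigma\to0\ \text{ if }\kappa\ge13\sqrt d,\qquad\qquad 4^d\sigma\to0\ \text{ if }\kappa\ge3d. \tag{1.5}
$$

For Robin conditions, we compare with the half-line. With the same normalisation, its heat kernel is [4, Chapter XIV]

$$
p_t^h(x,y)=g_t(x-y)+g_t(x+y)-2\,\mathbb E\,g_t(x+y+Y/h).
$$

Here $Y$ is a standard exponential variable, $Y/0:=\infty$ and $g_t(\infty):=0$. We denote the diagonal by

$$
v_{h,t}(x):=1+g_t(2x)-2\,\mathbb E\,g_t(2x+Y/h)\in[0,2],\qquad v_{h,t}(\infty):=1. \tag{1.6}
$$

**Lemma 1.2.** Let $T\subseteq[d]$ and $x,y\in[0,\alpha]^d$. Suppose that $x_j=y_j\le\alpha/2$ for $j\in T$ and $x_j+y_j=\alpha$ for $j\notin T$. Then

$$
\Big|\,\mathcal C^h(x,y)-\int\prod_{j\in T}v_{h_j,t}(x_j)\prod_{j\notin T}g_t(x_j-y_j)\,\mathrm d\mu(t)\Big|\le4^d\sigma .
$$

**Proof.** For $j\in T$, the factor in (1.3) is within $4\vartheta_t$ of $v_{h_j,t}(x_j)$ by Lemma A.2. For $j\notin T$, it lies between $a_t-c_t$ and $a_t+c_t$, and $c_t\le\vartheta_t$. By (1.4), it is therefore within $2\vartheta_t$ of $g_t(x_j-y_j)$. All approximating factors lie in $[0,2]$, so the two products differ by at most

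$$
(2+4\vartheta_t)^d-2^d\le4^d\big((1+\vartheta_t)^d-1\big).
$$

Integration in $t$ gives the claim. ∎

## 2. Thinned Dirichlet-Neumann Averaging

The mechanism is already visible on the unit square with a short correlation length. A Neumann edge doubles the variance and a Dirichlet edge reduces it to zero. The variance of $u_w$ is therefore close to $\sum_Bw_B$ in the interior, to $2(w_\emptyset+w_{\{1\}})$ or $2(w_\emptyset+w_{\{2\}})$ on the edges, and to $4w_\emptyset$ in the corners.

Only the DNA weights make all of these values equal to one. However, the choice $w_\emptyset=2/9$ and $w_{\{1\}}=w_{\{2\}}=1/3$ gives the values $8/9$, $10/9$ and $8/9$ with three fields. Fields with many Dirichlet faces are the easiest to omit, because they have no large peaks in variance and others of the same kind can be given more weight in their place.

### 2.1. Higher Dimensions and the Optimal Number of Fields

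In Sections 2.1–2.3 we take $\delta=0$, so that $\alpha=1$.

**Definition 2.1** *– Defect –*
For weights $w=(w_B)_{B\subseteq[d]}$, let

$$
P_w(s):=\sum_{B\subseteq[d]}w_B\prod_{j\notin B}(1+s_j)\prod_{j\in B}(1-s_j),\qquad
\operatorname{def}(w):=\sup_{s\in[0,1]^d}\mathbb E\,|P_w(s)-1| .
$$

The expectation is only relevant for random weights.

Since $P_w$ is affine in each variable, the supremum is attained at a vertex. At the vertex with $s_j=0$ exactly for $j\in M$, the value of $P_w$ is

$$
F_w(M):=2^{d-|M|}\sum_{B\subseteq M}w_B . \tag{2.1}
$$

**Lemma 2.2.** For deterministic or random weights and all $x,y\in D$,

$$
\mathbb E\,\big|\mathcal C_w(x,y)-\varphi^{(\pi)}_{2}(x-y)\big|\le\operatorname{def}(w)\,\varphi^{(\pi)}_{2}(x-y). \tag{2.2}
$$

Moreover, if $\sigma<1$, then

$$
(1-\sigma)\operatorname{def}(w)-\sigma\le\operatorname{err}(u_w)\le(1+\sigma)\operatorname{def}(w)+\sigma . \tag{2.3}
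$$

**Proof.** Put $s_j(t):=c_t(x_j,y_j)/a_t(x_j,y_j)\in[0,1]$. By (1.3),

$$
\mathcal C_w(x,y)=\int P_w(s(t))\prod_{j=1}^da_t(x_j,y_j)\,\mathrm d\mu(t).
$$

This gives (2.2), and hence the upper bound in (2.3).

For the lower bound, fix $M$ and let $x_j=1/2$ for $j\in M$ and $x_j=0$ otherwise. Consider the factors in (1.3) for the variance of $u^B$ at $x$. For $j\notin M$, the factor is $0$ if $j\in B$ and $2a_t$ if $j\notin B$, with $1\le a_t\le1+\vartheta_t$. For $j\in M$, it is within $\vartheta_t$ of $1$, because $(a_t-1)+c_t=\vartheta_t$ at the midpoint. Hence $\mathcal C_w(x,x)=(1+\xi)F_w(M)$ with $|\xi|\le\sigma$, and

$$
(1-\sigma)\,|F_w(M)-1|\le|\mathcal C_w(x,x)-1|+\sigma .
$$

Taking expectations and maximising over $M$ completes the proof. ∎

It remains to study the defect. We first determine the accuracy at which all $2^d$ fields become necessary.

**Lemma 2.3.** The least defect of deterministic weights of size less than $2^d$ is $3^{-d}$. It is attained by $w_B=2^{-d}\big(1-(-1/3)^{d-|B|}\big)$.

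**Proof.** Möbius inversion of (2.1) gives

$$
2^dw_B-1=\sum_{M\subseteq B}(-1)^{|B|-|M|}\,2^{|M|}\big(F_w(M)-1\big).
$$

If $w_B=0$, it follows that $1\le3^{|B|}\operatorname{def}(w)$. Conversely, inserting $F_w(M)=1-3^{-d}(-1)^{d-|M|}$ produces the stated weights. They are non-negative, and $w_{[d]}=0$. ∎

For larger tolerances, we also need the values of $P_w$ away from the vertices. Take $s_j=1$ for $j\notin M$ and $s_j=\tanh\theta$ for $j\in M$, where $\theta\ge0$. We have $1\pm\tanh\theta=e^{\pm\theta}/\cosh\theta$ and $1\le\cosh\theta\le e^{\theta^2/2}$. Therefore $\operatorname{def}(w)\le\varepsilon<1$ implies

$$
1-\varepsilon\ \le\ \mathbb E\sum_{B\subseteq M}2^{d-|M|}w_B\,e^{\theta(|M|-2|B|)}\ \le\ (1+\varepsilon)\,e^{|M|\theta^2/2}. \tag{2.4}
$$

**Lemma 2.4.** Let $0<\varepsilon<1$. Deterministic weights of size $N$ with $\operatorname{def}(w)\le\varepsilon$ satisfy $N\ge\frac{1-\varepsilon}{1+\varepsilon}(3/2)^d$ for every $d$. As $d\to\infty$, they satisfy

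$$
N\ge(1-o(1))\,\frac{1-\varepsilon}{2\varepsilon}\Big(\frac32\Big)^d .
$$

**Proof.** Let $\pi_B:=2^{d-|B|}w_B$ be the peak value of the term of $P_w$ indexed by $B$. Evaluation at $s=(1/3,\dots,1/3)$ shows that

$$
\sum_B\pi_B=(3/2)^d\,P_w(1/3,\dots,1/3)\ge(1-\varepsilon)(3/2)^d. \tag{2.5}
$$

Since $\pi_B\le F_w(B)\le1+\varepsilon$, the first claim follows.

For the second claim, we show that each peak sits on a background of almost $1-\varepsilon$, contributed by the other fields. Fix $B$ with $n:=|B|\ge2$, and consider the non-negative convex function

$$
G(\theta):=\sum_{A\subsetneq B}2^{d-n}w_A\,e^{\theta(n-2|A|)} .
$$

For $M=B$, the sum in (2.4) equals $G(\theta)+\pi_Be^{-n\theta}$. With $\theta_1:=(\log n)/n\le\theta_2:=n^{-1/2}$, we obtain

$$
G(0)\le1+\varepsilon-\pi_B,\qquad G(\theta_1)\ge1-\varepsilon-2/n,\qquad G(\theta_2)\le2\sqrt e<4 .
$$

Convexity gives $G(\theta_1)\le G(0)+(\theta_1/\theta_2)G(\theta_2)$, and so

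$$
\pi_B\le2\varepsilon+\frac2n+\frac{4\log n}{\sqrt n}.
$$

Thus $\pi_B\le2\varepsilon+o(1)$, uniformly over $|B|\ge d/10$. By (1.1), the remaining sets contribute at most $2\cdot1.39^d$ to (2.5). This proves the second claim. ∎

To attain this bound, most peaks must have height close to $2\varepsilon$, and no two such peaks may overlap. We enforce this by selecting the sets one after another. A set that comes too close to an earlier peak is sampled more often but with a smaller weight, which avoids any bias.

**Lemma 2.5.** For each $\tau>0$ there are deterministic weights such that, as $d\to\infty$, their size is at most $(1+o(1))\,\tau^{-1}(3/2)^d$ and

$$
1-o(1)\le F_w(M)\le1+\tau+o(1)\qquad\text{uniformly in }M\subseteq[d].
$$

**Proof.** Let $R:=\lceil2\log_2d\rceil$, and note that $d^2(d+1)^{2R}2^{-d/10}\to0$. We visit the subsets of $[d]$ in any fixed order. Call the current set $B$ *free* if $|B|\ge d/10$ and no previously selected free set lies within distance $2R$ of it. Conditionally on the past, select $B$ with probability

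$$
q_B:=\begin{cases}\tau^{-1}2^{-|B|},&\text{if $B$ is free},\\[2pt] \min\{1,\ d^2\tau^{-1}2^{-|B|}\},&\text{otherwise}.\end{cases}
$$

For large $d$ we have $q_B\le1$. Set $w_B:=2^{-d}/q_B$ if $B$ is selected, and $w_B:=0$ if not.

*Size.* Any given set is both free and selected with probability at most $\tau^{-1}2^{-d/10}$. Hence a set with $|B|\ge d/10$ fails to be free with probability at most $(d+1)^{2R}\tau^{-1}2^{-d/10}=o(d^{-2})$. By (1.1), the expected size is at most

$$
1.39^d+(1+o(1))\,\tau^{-1}\sum_B2^{-|B|}=(1+o(1))\,\tau^{-1}(3/2)^d. \tag{2.6}
$$

*Accuracy.* Fix $M$, and put $X_B:=2^{d-|M|}w_B$ for $B\subseteq M$. Each $X_B$ has conditional mean $2^{-|M|}$, and

$$
F_w(M)-1=\sum_{B\subseteq M}\big(X_B-2^{-|M|}\big)=S_{\rm near}+S_{\rm far}.
$$

Here $S_{\rm near}$ collects the free sets with $|M\setminus B|\le R$, and $S_{\rm far}$ collects all others.

The sets in $S_{\rm near}$ lie within distance $2R$ of each other, so at most one of them is selected. That set has $X_B=\tau2^{|B|-|M|}\le\tau$. Their conditional means add up to at most $(d+1)^R2^{-d/10}$. Therefore $-o(1)\le S_{\rm near}\le\tau$ always holds.

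Whether $B$ belongs to $S_{\rm far}$ is determined before $B$ is sampled. If it does, then either $q_B=1$ and its term vanishes, or $0\le X_B\le\tau/d^2$. The latter bound follows from $2^{-R}\le d^{-2}$ if $B$ is free, and from the factor $d^2$ in $q_B$ if it is not.

Let $|\lambda|\le d^2/\tau$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that every term of $S_{\rm far}$ satisfies

$$
\mathbb E\Big[e^{\lambda(X_B-2^{-|M|})}\,\Big|\,\text{past}\Big]\le\exp\big(\lambda^2\tau d^{-2}\,2^{-|M|}\big).
$$

Iterating over the $2^{|M|}$ subsets of $M$ gives $\mathbb E\,e^{\lambda S_{\rm far}}\le e^{\lambda^2\tau/d^2}$. With $\lambda=\pm d^{3/2}$, Markov's inequality yields

$$
\mathbb P\big(|S_{\rm far}|>(\tau+1)/\sqrt d\big)\le2e^{-d}.
$$

Hence the claimed bounds hold for all $2^d$ sets $M$ with probability $1-o(1)$. Conditioning on this event increases the expected size (2.6) by a factor of at most $1+o(1)$. Some outcome therefore has both required properties. ∎

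The two bounds match, which gives the first main result.

**Proposition 2.6**
*Let $\delta=0$ and $0<\varepsilon<1$. Let $\kappa$ depend on $d$ in such a way that $\sigma\to0$, for instance $\kappa\ge13\sqrt d$. Then the least size of a deterministic Dirichlet-Neumann average with error at most $\varepsilon$ is*

$$
(1+o(1))\,\frac{1-\varepsilon}{2\varepsilon}\Big(\frac32\Big)^d\qquad\text{as }d\to\infty .
$$

**Proof.** Let $\varepsilon<\varepsilon'<1$. By (2.3), an error of at most $\varepsilon$ implies a defect of at most $\varepsilon'$ for large $d$. We apply Lemma 2.4 and let $\varepsilon'\downarrow\varepsilon$ to obtain the lower bound.

For the upper bound, take $\tau<2\varepsilon/(1-\varepsilon)$ and divide the weights of Lemma 2.5 by $1+\tau/2$. The resulting defect is at most $\tau/(2+\tau)+o(1)$, and $\tau/(2+\tau)<\varepsilon$. By (2.3), the error is below $\varepsilon$ for large $d$. Letting $\tau\uparrow2\varepsilon/(1-\varepsilon)$ completes the proof. ∎

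**Remark 2.7.** The weights in Lemma 2.5 do not depend on the covariance parameters. By (2.2), one choice of weights reproduces every value of the DNA covariance to *relative* accuracy $\varepsilon$, simultaneously for all $\nu>0$ and all $\ell>0$.

### 2.2. Randomised Boundary Conditions

A single field $u^B$ with uniformly random $B$ has the DNA covariance, but it is far from Gaussian. For example, it vanishes in a corner with probability $1-2^{-d}$. The error in Definition 1.1 detects this. Indeed, conditioning on $w$ shows that the characteristic function of $(u_w(x_1),\dots,u_w(x_n))$ at $\lambda\in\mathbb R^n$ differs from its Matérn counterpart by at most $\frac12\|\lambda\|_1^2\operatorname{err}(u_w)$.

Random weights may have high peaks, as long as each given point is unlikely to lie under one. This lowers the base.

**Proposition 2.8**
*Under the assumptions of Proposition 2.6, let $N$ be the least integer for which there are random weights, almost surely of size at most $N$, with $\operatorname{err}(u_w)\le\varepsilon$. Then, for large $d$ and a constant $C$ depending only on $\varepsilon$,*

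$$
e^{-C\sqrt d}\,(5/4)^d\le N\le e^{C\sqrt d}\,(5/4)^d .
$$

**Proof.** By (2.3), it suffices to prove the statement for every $\varepsilon\in(0,1)$ with the defect in place of the error. Let $r:=c\sqrt d$, where $c$ is chosen so that $4e^{-c^2/2}\le\min\{\varepsilon,1-\varepsilon\}$.

For the upper bound, draw $B_1,\dots,B_N$ independently from the distribution $q(B):=(4/5)^d4^{-|B|}$, and set $w_B:=\#\{i:B_i=B\}/(2^dNq(B))$. For fixed $M$,

$$
F_w(M)=\frac1N\sum_{i=1}^NL(B_i),\qquad L(B):=\mathbf 1_{B\subseteq M}\,(5/4)^d\,2^{2|B|-|M|}.
$$

The measure $L\,q$ is the uniform distribution on the subsets of $M$. Let $L':=L\,\mathbf 1_{2|B|-|M|\le r}$. Hoeffding's inequality gives $\mathbb E(L-L')\le e^{-c^2/2}$, and clearly $\mathbb E(L')^2\le2^r(5/4)^d$. Consequently,

$$
\mathbb E\,|F_w(M)-1|\le\big(2^r(5/4)^d/N\big)^{1/2}+2e^{-c^2/2}.
$$

This is at most $\varepsilon$ once $N\ge4\varepsilon^{-2}2^r(5/4)^d$.

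For the lower bound, assume that $\operatorname{def}(w)\le\varepsilon$. Split $F_w(M)=F_1(M)+F_2(M)$, where $F_1$ collects the terms of (2.1) with $|M|-2|B|>r$. Using (2.4) with $\theta=r/d$ gives

$$
\mathbb E\,F_1(M)\le2e^{-c^2/2}\le(1-\varepsilon)/2 .
$$

On the other hand,

$$
1-\varepsilon\le\mathbb E\min\{F_w(M),1\}\le\mathbb E\,F_1(M)+\mathbb P(F_2(M)>0).
$$

Hence $\mathbb P(F_2(M)>0)\ge(1-\varepsilon)/2$ for every $M$.

Now let $M$ be random and independent of $w$, containing each index independently with probability $2/5$. For any fixed $B$,

$$
\begin{aligned}
\mathbb P\big(B\subseteq M,\ |M|-2|B|\le r\big)&\le2^r4^{|B|}\,\mathbb E\big[\mathbf 1_{B\subseteq M}2^{-|M|}\big]\\
&=2^r4^{|B|}(1/5)^{|B|}(4/5)^{d-|B|}=2^r(4/5)^d .
\end{aligned}
$$

A union bound over the support of $w$ yields $(1-\varepsilon)/2\le N2^r(4/5)^d$. ∎

**Remark 2.9.** In one coordinate, the Neumann field supplies all of the DNA variance on the boundary and half of it in the interior. Read as transition probabilities from location to boundary condition, these shares define the Z-channel with parameter $1/2$. Its Shannon capacity is $\log(5/4)$, and its Rényi capacity of order $\infty$ is $\log(3/2)$. These capacities govern approximate and exact channel simulation [3, 6, 12].

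The converse theorems in those works concern the simulation of the whole channel, whereas (2.1) prescribes only a total mass for each $M$. The related resolvability results of [17] concern equally weighted codewords. Neither gives the lower bounds above directly.

### 2.3. Robin Conditions

A suitable Robin coefficient gives unit variance on a face, which removes the peaks responsible for Lemma 2.4. The variance then has a positive slope at the face, however, and no non-negative coefficient produces a negative slope to cancel it. The next lemma quantifies this.

**Lemma 2.10.** Let $I\subset(0,\infty)$ be a compact interval. For $h\in[0,\infty]$ and $t\in I$, write $v:=v_{h,t}$ and $A:=(v+2)/3$. Put $z(h):=0$ if $h\le1$, and $z(h):=\infty$ otherwise. Then $v'(0)\ge0$, and

$$
\log\frac{A(s)}{A(0)}\ge\frac{s\,v'(0)}4-Cs^2\quad(s\ge0),\qquad\qquad A(0)\le\frac23\,v(z(h))\,e^{Cv'(0)},
$$

where $C$ depends only on $I$.

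**Proof.** Integration by parts in (1.6) gives $v'(0)=2h\,v(0)$ for finite $h$. For $h=\infty$ we have $v(0)=v'(0)=0$. The first two derivatives of $v$ are bounded uniformly in $h$ and $t\in I$, and $A\ge2/3$. Since $(\log A)'(0)=v'(0)/(v(0)+2)\ge v'(0)/4$, Taylor's theorem gives the first inequality.

If $h>1$, then $A(0)=\frac23(1+v(0)/2)\le\frac23(1+v'(0)/4)$, which gives the second inequality in this case. If $h\le1$, then $v(0)$ is bounded below by a positive constant depending on $I$, and

$$
2-v(0)=2h\int_0^\infty e^{-hy}g_t(y)\,\mathrm dy\le2h\sqrt{\pi t}\le Cv'(0).
$$

The claim now follows from $A(0)=\frac23v(0)\big(1+\frac{2-v(0)}{2v(0)}\big)$. ∎

**Proposition 2.11**
*Let $\delta=0$ and $0<\varepsilon<1/2$. Let $\kappa$ depend on $d$ in such a way that $4^d\sigma\to0$, for instance $\kappa\ge3d$. Then, for large $d$, every Robin average with error at most $\varepsilon$ has size*

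$$
N\ge e^{-C\sqrt d}\,(3/2)^d,
$$

*where $C$ depends only on $\nu$ and $\varepsilon$.*

**Proof.** We measure lengths in units of $1/\kappa$. Then $\rho$ and $\mu$ do not depend on $d$, and the side of the cube tends to infinity. Fix $\varepsilon<\varepsilon'<1/2$, and choose $0<r_1<r_2$ such that

$$
2c:=\rho(r_1)-\rho(r_2)-2\varepsilon'>0 .
$$

Put $s:=d^{-1/2}$. Let $h_{kj}$ be the coefficient of the $k$-th field on $\{x_j=0\}$, and abbreviate $v_{kj}:=v_{h_{kj},t}$ and $A_{kj}:=(v_{kj}+2)/3$.

Lemma 1.2 at the centre of the cube shows that $\sum_kw_k\le2$ for large $d$. We apply the lemma again to pairs of points that differ only in the last coordinate, where they lie symmetrically about the midpoint at distance $r$. For large $d$, this gives

$$
\Big|\sum_kw_k\int g_t(r)\prod_{j<d}v_{kj}(x_j)\,\mathrm d\mu(t)-\rho(r)\Big|\le\varepsilon' \tag{2.7}
$$

for all $x\in\{0,s,\infty\}^{d-1}$ and $r\in\{0,r_1,r_2\}$. The value $x_j=\infty$ stands for the midpoint.

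For $y\in\{0,s\}$, define a measure on pairs $(k,t)$ by

$$
Q_y(k,\mathrm dt):=w_k\prod_{j<d}A_{kj}(y)\,\mathrm d\mu(t).
$$

Average (2.7) over independent coordinates $x_j$, each equal to $y$ with probability $1/3$ and to $\infty$ otherwise. This shows that $Q_0$ and $Q_s$ have mass at most $2$, and that

$$
\int\big(g_t(r_1)-g_t(r_2)\big)\,\mathrm dQ_0\ge2c .
$$

The integrand lies in $[0,1]$, and it is at most $c/2$ outside a compact interval $I\subset(0,\infty)$ that does not depend on $d$. Hence $Q_0(t\in I)\ge c$.

Let $\mathcal G$ be the set of pairs with $t\in I$ and $\prod_jA_{kj}(s)\le(4/c)\prod_jA_{kj}(0)$. The pairs that violate the second condition have $Q_0$-mass at most $c/4$ times the mass of $Q_s$. Thus $Q_0(\mathcal G)\ge c/2$.

On $\mathcal G$, the first inequality of Lemma 2.10 gives

$$
\sum_{j<d}v_{kj}'(0)\le\frac4s\big(\log(4/c)+Cds^2\big)\le C\sqrt d .
$$

The second inequality then yields

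$$
\frac c2\le Q_0(\mathcal G)\le\Big(\frac23\Big)^{d-1}e^{C\sqrt d}\,\sum_{k=1}^Nw_k\int\prod_{j<d}v_{kj}\big(z(h_{kj})\big)\,\mathrm d\mu(t).
$$

The $k$-th summand is one of the non-negative terms in (2.7) for $r=0$ and $x_j=z(h_{kj})$, so it is at most $2$. The sum is therefore at most $2N$, which proves the claim. ∎

### 2.4. Connection to Domain Extension

We now fix $d\ge2$ and allow $\delta>0$. Averaging and extension then share the work. An image that has been reflected in $i$ coordinates lies at distance at least $2\delta\sqrt i$ from $D$, so it is enough to cancel the images with small $i$.

**Definition 2.12** *– Strength –*
Weights with $\sum_Bw_B=1$ have *strength* $i$ if

$$
\widehat w(T):=\sum_Bw_B(-1)^{|B\cap T|}=0\qquad\text{whenever }1\le|T|\le i .
$$

That is, they form a weighted binary orthogonal array of strength $i$. For $2\le N<2^d$, let $m(N,d)-1$ be the largest strength of weights of size at most $N$.

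Equal weights on $\emptyset$ and $[d]$ have strength $1$, and only the DNA weights have strength $d$. Hence $2\le m(N,d)\le d$.

**Proposition 2.13**
*Let $d\ge2$, $2\le N<2^d$ and $m:=m(N,d)$. There are constants $c,C,\gamma>0$, depending only on $d$, $N$ and $\nu$, such that*

$$
c\,\rho(2\delta\sqrt m)\le\inf_u\operatorname{err}(u)\le C\,\rho(2\delta\sqrt m)\qquad\text{whenever }\ \frac\gamma\kappa\le\delta\le\frac1{2\sqrt d}.
$$

*The infimum is taken over all Robin averages of size at most $N$. The upper bound holds for every Dirichlet-Neumann average of strength $m-1$.*

**Proof.** Write $\rho_m:=\rho(2\delta\sqrt m)$, and assume $\kappa\delta\ge1$. Since $2\delta\sqrt m\le1$, Lemma A.1 and (1.2) give

$$
\sigma\le C\rho(1+2\delta)\le Ce^{-2\kappa\delta}\rho(1)\le Ce^{-2\kappa\delta}\rho_m. \tag{2.8}
$$

*Upper bound.* Expanding (1.3) gives

$$
\mathcal C_w(x,y)=\sum_{T\subseteq[d]}\widehat w(T)\int\prod_{j\in T}c_t(x_j,y_j)\prod_{j\notin T}a_t(x_j,y_j)\,\mathrm d\mu(t). \tag{2.9}
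$$

The term $T=\emptyset$ is within $\sigma$ of $\varphi(x-y)$. For $x,y\in D$, (1.4) gives $c_t\le g_t(2\delta)+\vartheta_t$ and $a_t\le1+\vartheta_t$. Each remaining integral is thus at most $\rho(2\delta\sqrt{|T|})+\sigma$. For weights of strength $m-1$, we obtain

$$
\operatorname{err}(u_w)\le\sum_{i=m}^d\binom di\rho(2\delta\sqrt i)+2^d\sigma\le C\rho_m .
$$

*Lower bound.* Suppose that no choice of $c$ and $\gamma$ works. Then there is a sequence of parameters and Robin averages with $\kappa\delta\to\infty$, $\delta\le1/(2\sqrt d)$ and $\operatorname{err}(u)=o(\rho_m)$. Lemma 1.2 at the centre of the cube, together with (2.8), gives $\sum_kw_k\to1$. Let $h_{kj}$ again be the coefficient of the $k$-th field on $\{x_j=0\}$. After passing to a subsequence,

$$
w_k\to w_k^*,\qquad h_{kj}/\kappa\to h_{kj}^*\in[0,\infty],\qquad \sum_kw_k^*=1 .
$$

Fix a non-empty set $T\subseteq[d]$. Let $\zeta$ be either $0$, or $\delta$ times a coordinate vector $e_i$ with $i\notin T$. For each $S\subseteq T$, apply Lemma 1.2 to the points of $D$ with $x-y=\zeta$, with $x_j=y_j=\delta$ for $j\in S$, and with $x_j+y_j=\alpha$ otherwise. By (2.8),

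$$
\sum_kw_k\int g_t(\|\zeta\|_2)\prod_{j\in S}v_{h_{kj},t}(\delta)\,\mathrm d\mu(t)=\varphi(\zeta)+o(\rho_m).
$$

Summing over $S$ with signs $(-1)^{|T\setminus S|}$ removes $\varphi(\zeta)$ and replaces the product by $\prod_{j\in T}(v_{h_{kj},t}(\delta)-1)$. We insert (1.6) and set $b:=\zeta+2\delta\sum_{j\in T}e_j$. With independent standard exponential variables $Y_j$, this gives

$$
\sum_kw_k\sum_{S\subseteq T}(-2)^{|S|}\,\mathbb E\,\varphi\Big(b+\sum_{j\in S}\frac{Y_j}{h_{kj}}e_j\Big)=o(\rho_m), \tag{2.10}
$$

where $\varphi$ vanishes at infinity.

Assume that $\|b\|_2\le2\delta\sqrt m$, so that $\varphi(b)\ge\rho_m$. The direction $\theta:=b/\|b\|_2$ is constant along the sequence, and $\theta_j>0$ for $j\in T$. For $z\in[0,\infty)^T$, the ratio $\varphi(b+z/\kappa)/\varphi(b)$ lies in $[0,1]$ and decreases in each $z_j$. By (1.2), it converges to $e^{-\theta\cdot z}$ locally uniformly, and by monotonicity the convergence is uniform on $[0,\infty]^T$.

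We divide (2.10) by $\varphi(b)$ and pass to the limit. Since $1-2\,\mathbb E\,e^{-\theta_jY/h}=(\theta_j-h)/(\theta_j+h)$, we find that

$$
\sum_kw_k^*\prod_{j\in T}\frac{\theta_j-h^*_{kj}}{\theta_j+h^*_{kj}}=0, \tag{2.11}
$$

where the quotient is $-1$ if $h^*_{kj}=\infty$.

First take $T=\{j\}$. Both choices of $\zeta$ are admissible, because $\sqrt5<2\sqrt m$. Thus (2.11) holds for $\theta_j=1$ and for $\theta_j=2/\sqrt5$. The quotient is constant in $\theta_j$ if $h^*_{kj}\in\{0,\infty\}$, and strictly increasing otherwise. Hence $h_{kj}^*\in\{0,\infty\}$ whenever $w_k^*>0$.

For these $k$, put $B_k:=\{j:h^*_{kj}=\infty\}$. With $\zeta=0$, equation (2.11) becomes

$$
\sum_kw_k^*(-1)^{|B_k\cap T|}=0\qquad\text{for }1\le|T|\le m .
$$

We have found weights of size at most $N$ and strength $m$, contrary to the definition of $m$. ∎

If $w$ has strength $2i$, then the functions $B\mapsto(-1)^{|B\cap T|}$ with $|T|\le i$ are orthonormal with respect to $w$. This gives Rao's bound $N\ge\sum_{j\le i}\binom dj$ [14]. For fixed $i$, arrays of this strength with $O(d^{\,i})$ rows exist [1]. In low dimensions, $m$ can be read off directly.

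**Corollary 2.14.** In the range of Proposition 2.13, the optimal error has order $\rho(2\sqrt2\,\delta)$ for $N\in\{2,3\}$ and any $d\ge2$. For $d=3$ and $4\le N\le7$, it has order $\rho(2\sqrt3\,\delta)$.

**Proof.** Strength $2$ requires all four sign patterns in a pair of coordinates, and hence $N\ge4$. For $d=3$, equal weights on the four sets of even size have strength $2$, while strength $3$ requires all eight sets. ∎

## 3. Numerical Examples

The values in this section are evaluations of closed formulae, not simulations. Terms of order $\sigma$ are omitted.

We take $d=3$ and $\nu=1/2$, so that $\beta=1$ and $\rho(r)=e^{-r/\ell}$. By (2.9), the variance error in a corner of $D$ is $\sum_{T\ne\emptyset}\widehat w(T)\,\rho(2\delta\sqrt{|T|})$. Table 1 lists it for a single Neumann field and for the two equally weighted averages from Corollary 2.14.

| $N$ | Dirichlet directions $B$ | $\delta=\ell$ | $\delta=2\ell$ | $\delta=3\ell$ |
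|---|---|---|---|---|
| 1 | $\emptyset$ | 6.1e-1 | 6.6e-2 | 8.1e-3 |
| 2 | $\emptyset,\ \{1,2,3\}$ | 1.8e-1 | 1.0e-2 | 6.2e-4 |
| 4 | $\emptyset,\ \{1,2\},\ \{1,3\},\ \{2,3\}$ | 3.1e-2 | 9.8e-4 | 3.1e-5 |

*Table 1: Variance error in a corner of $D$ for $d=3$ and $\nu=1/2$.*

With half the solves of DNA and an extension of one correlation length, the corner error is about twenty times smaller than for the Neumann field on the same domain.

Without extension, there is little room for improvement in low dimensions. By Lemma 2.3, any Dirichlet-Neumann average that omits a field has error at least $1/9$ for $d=2$ and at least $1/27$ for $d=3$. The latter value is attained by the weights $7/54$, $1/9$ and $1/6$ on the sets of size $0$, $1$ and $2$ respectively.

The saving in Proposition 2.6 is a high-dimensional effect. For $\varepsilon=0.05$, its leading term falls below $2^d$ from $d=8$ onwards, although we do not claim that the asymptotic formula is accurate at such small $d$. It remains open whether weights that vary in space, or boundary conditions that vary along a face, can lower the base further.

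## A. Auxiliary Results

**Lemma A.1.** If $\kappa^2\ge168\,d$, then $\sigma\le4^\nu e^{-\kappa/2}$. If $\kappa\alpha\ge1$, then $\sigma\le C\rho(\alpha)$, with $C$ depending only on $d$ and $\nu$.

**Proof.** From $\alpha\ge1$ and $e^{-y}\le1/y$, we get $\vartheta_t\le8t\sum_{n\ge1}n^{-2}\le14t$. It follows that $\vartheta_t\le e^{-1/(8t)}\vartheta_{2t}\le28t\,e^{-1/(8t)}$. Therefore

$$
(1+\vartheta_t)^d-1\le d\vartheta_te^{d\vartheta_t}\le e^{42dt-1/(8t)} .
$$

We have $42d\le\kappa^2/4$ and $1/(8t)+\kappa^2t/2\ge\kappa/2$, so the right-hand side is at most $e^{-\kappa/2}e^{3\kappa^2t/4}$. Its integral with respect to $\mu$ is $4^\nu e^{-\kappa/2}$.

For the second claim, (1.2) and $\kappa\alpha\ge1$ give

$$
\varphi(\alpha\eta)/\rho(\alpha)\le C\,\|\eta\|_2^{\nu-1/2}e^{1-\|\eta\|_2}\qquad\text{for }\eta\in\mathbb Z^d\setminus\{0\},
$$

which is summable over $\eta$. ∎

**Lemma A.2.** For $h,h'\in[0,\infty]$, $t>0$ and $0\le y\le\alpha/2$,

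$$
\big|p_t^{h,h'}(y,y)-v_{h,t}(y)\big|\le4\vartheta_t .
$$

**Proof.** Let $q_t$ be either $p_t^{h,h'}$ or the half-line kernel $p_t^h$. In both cases, $0\le q_t\le p_t^{0,0}$ on $[0,\alpha]^2$. Consider the functions

$$
f(t,x):=\frac{(q_t-p_t^{h,\infty})(x,y)}{\sqrt{4\pi t}},\qquad
\bar f(t,x):=\frac{(p_t^{0,0}-p_t^{0,\infty})(x,y)}{\sqrt{4\pi t}} .
$$

Both solve the heat equation on $(0,\alpha)$ with zero initial data, and $0\le f\le\bar f$ at $x=\alpha$. At $x=0$, the function $f$ satisfies the homogeneous condition with coefficient $h$. The function $\bar f$ is non-negative with zero normal derivative there, so it is a supersolution for that condition. The maximum principle gives $0\le f\le\bar f$.

The two choices of $q_t(y,y)$ therefore differ by at most $(p_t^{0,0}-p_t^{0,\infty})(y,y)$. The image series of $p_t^{0,\infty}$ is that of $p_t^{0,0}$ with signs $(-1)^n$. Hence, by (1.4),

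$$
(p_t^{0,0}-p_t^{0,\infty})(y,y)=2\sum_{n\text{ odd}}\big(g_t(2\alpha n)+g_t(2y+2\alpha n)\big)\le4\vartheta_t .
$$

This proves the claim. ∎
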